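# The Cost of Removing the Variation Conditions from a General Iterative Method for Variational Inequality, Mixed Equilibrium, and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

We study a damped viscosity scheme of Wangkeeree and Wangkeeree for a common solution of a mixed equilibrium problem, a fixed point problem for a strict pseudocontraction, and a variational inequality for an inverse-strongly monotone mapping in a Hilbert space. Their theorem assumes that the successive differences of three control sequences tend to zero. We determine what this assumption is worth. Let the controls stay away from degenerate values, let the damping be at least $\delta$, and let $\chi$ be an explicit measure of how far the steps may exceed their classical bounds. Without the assumption, the scheme converges strongly to the intended solution for all solvable problems and all such controls if and only if $\chi\le\delta/(1+2\delta)$. With it, the scheme converges when $\chi<\delta/(1+\delta)$ and can fail when $\chi>\delta/(1+\delta)$. As an application, we find the exact step size above which a periodic choice of the proximal parameters alone can make the associated optimization algorithm diverge. Just above this step size, all slowly varying proximal parameters bounded away from zero still give convergence.

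## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem of Ceng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C. \tag{1.1}$$
Its solution set is $\mathrm{MEP}(\Theta,\varphi)$. For $\alpha>0$ and $0\le k<1$, we call $B:C\to H$ $\alpha$-inverse-strongly monotone and $T:C\to C$ $k$-strictly pseudocontractive if, for all $x,y\in C$,
$$\begin{gathered}\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\\ \|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2.\end{gathered}\tag{1.2}$$
Let $F(T)$ be the fixed point set of $T$, and let $\mathrm{VI}(B,C)$ be the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. We assume that the closed convex set
$$\Omega=F(T)\cap\mathrm{VI}(B,C)\cap\mathrm{MEP}(\Theta,\varphi)$$
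is nonempty.

Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, let $f:H\to H$ be a contraction with constant $\ell\in(0,1)$, and let $0<\gamma<\bar\gamma/\ell$. A contraction given only on $C$ is extended by composing it with the metric projection $P_C$. The point to be computed is the unique $z\in\Omega$ with
$$\langle(A-\gamma f)z,x-z\rangle\ge0,\quad\forall x\in\Omega. \tag{1.3}$$

Marino and Xu [3] solved the corresponding problem for one nonexpansive mapping. Marino et al. [4] passed to strict pseudocontractions, and Liu [5] added an equilibrium problem. The last two results require control sequences of bounded variation. Wangkeeree and Wangkeeree [1, Question 1] asked whether such requirements can be weakened or removed, and proposed the scheme
$$\begin{gathered}x_1\in C,\qquad \Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\beta_nu_n+(1-\beta_n)Tu_n,\qquad v_n=P_C(y_n-\lambda_nBy_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)v_n.\end{gathered}\tag{1.4}$$

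Fix $\beta\in[0,1)$, $\lambda>0$ and $\delta\in(0,1)$, and consider the following conditions.

- **(D)** $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(R)** $\beta_n\ge\beta$, $\lambda_n\le\lambda$ and $\delta_n\ge\delta$ for all $n$, and the sequences $1-\beta_n$, $1-\delta_n$, $\lambda_n$, $r_n$ have positive lower bounds.
- **(V)** $|\beta_{n+1}-\beta_n|+|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|\to0$.

Theorem 3.1 of [1] gives $x_n\to z$ under (D), (R) and (V) when $\beta=k$ and $\lambda<2\alpha$.

Other work suggests that (V) is only an artifact of the proof. Arguments of the kind used by Maingé [6] and by Saejung and Yotkaew [7] avoid variation conditions for uniformly averaged steps. Moreover, the composition rules of Bartz, Dao and Phan [8] and of Giselsson and Moursi [9] show that damping can restore averagedness when one factor is not nonexpansive. This raises three questions.

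**Question 1.** (i) How far can the bounds $\beta\ge k$ and $\lambda<2\alpha$ be relaxed?

(ii) Does the answer depend on (V)?

(iii) Can the variation of $\{r_n\}$ alone destroy convergence, although every resolvent is firmly nonexpansive?

To state the answers, put
$$\kappa_2=\frac{\beta-k}{1-\beta},\qquad\kappa_3=\frac{2\alpha-\lambda}{\lambda},\qquad\chi=\begin{cases}-\dfrac{\kappa_2\kappa_3}{\kappa_2+\kappa_3},&\kappa_2+\kappa_3>0,\\[2mm]+\infty,&\text{otherwise.}\end{cases}\tag{1.5}$$
The setting of [1] has $\chi=0$. Under (D) and (R) we prove the following.

| Range of $\chi$ | Without (V) | With (V) |
|---|---|---|
| $\chi\le\frac{\delta}{1+2\delta}$ | $x_n\to z$ | $x_n\to z$ |
| $\frac{\delta}{1+2\delta}<\chi<\frac{\delta}{1+\delta}$ | can fail in $\mathbb R^3$ | $x_n\to z$ |
| $\chi=\frac{\delta}{1+\delta}$ | can fail in $\mathbb R^3$ | not decided here |
| $\chi>\frac{\delta}{1+\delta}$ | can fail | can fail with constant controls |

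Section 4 answers (iii) affirmatively, with an exact threshold, for the optimization algorithm of [1], in which $T=I$ and $\Theta=0$.

The strict inequality $\chi<\delta/(1+2\delta)$ is what the rules in [8, 9] give when $P_C$ is treated as an arbitrary firmly nonexpansive mapping. Convergence in that range is therefore essentially a combination of known tools. Our main contribution is to show that this bound is exact without (V) and is exceeded with (V).

The Lyapunov function used under (V) adapts the regularized gap function of Fukushima [10]; see also [11], and [12] for related Lyapunov functions. Complex multiplications were used to test composition constants in [13]. Attracting cycles appear as counterexamples for the heavy-ball method in [14, 15], where [15] also uses projections onto polytopes.

## 2. Preliminaries

As in [1], $\varphi$ is proper, convex and lower semicontinuous, and $\Theta$ satisfies the following for all $x,y,w\in C$:

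- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tw+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also assume one of the following:

- (B1) for all $x\in H$ and $r>0$ there is $y_x\in C$ such that $\Theta(w,y_x)+\varphi(y_x)+r^{-1}\langle y_x-w,w-x\rangle<\varphi(w)$ for all $w\in C$ outside a bounded set;
- (B2) $C$ is bounded.

A *problem* is a tuple $(H,C,\Theta,\varphi,T,B)$ satisfying these assumptions, (1.2), and $\Omega\ne\emptyset$.

**Lemma 2.1** ([16]; see [1, Lemma 2.7 and (3.28)]). *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that $\Theta(u,y)+\varphi(y)+r^{-1}\langle y-u,u-x\rangle\ge\varphi(u)$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, $F(T_r)=\mathrm{MEP}(\Theta,\varphi)$, and*
$$\|T_sx-T_rx\|\le\frac{|s-r|}{s}\|T_sx-x\|,\quad s,r>0.\tag{2.1}$$

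The next lemma collects standard facts; for (i)–(iii) see [17].

**Lemma 2.2.** (i) *If $S$ is nonexpansive on a closed convex set, $w_j\rightharpoonup w$ in that set and $w_j-Sw_j\to0$, then $Sw=w$.*

(ii) *If $w\in C$ and $\langle By,y-w\rangle\ge0$ for all $y\in C$, then $w\in\mathrm{VI}(B,C)$.*

(iii) *For $b\in H$, the maximum $\psi(q)=\max_{w\in C}\{\langle q-b,w\rangle-\frac12\|w\|^2\}$ is attained at $v=P_C(q-b)$, and $\psi(q+s)\le\psi(q)+\langle v,s\rangle+\frac12\|s\|^2$ for all $s\in H$.*

(iv) *Assume (D), and let $\mu,b>0$. If $0\le E_{n+1}\le(1-\mu\alpha_n)E_n+b\alpha_n$ for all large $n$, then $\limsup E_n\le b/\mu$.*

Both thresholds come from the quadratic form
$$Q(a_1,a_2,a_3,a_4)=\|a_1\|^2+\kappa_2\|a_2\|^2+\kappa_3\|a_3\|^2+\|a_4\|^2+\delta\|a_1+a_2+a_3+a_4\|^2,$$
whose arguments may be vectors of $H$ or real numbers.

**Lemma 2.3.** (i) *If $\chi\le\delta/(1+2\delta)$, there are $\eta>0$ and real numbers $m_i$, with $m_1=m_4=-\delta$, such that*
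$$Q(a_1,\dots,a_4)\ge\eta\sum_{i=1}^4\|a_i-m_id\|^2,\qquad d=a_1+\dots+a_4.$$

(ii) *If $\chi<\delta/(1+\delta)$, then $Q(a_1,a_2,a_3,0)\ge\eta\sum_{i=1}^3\|a_i\|^2$ for some $\eta>0$.*

(iii) *Let $(\beta,\lambda)\ne(k,2\alpha)$. If $\chi>\delta/(1+\delta)$, then $Q(m_1,m_2,m_3,0)<0$ for some real $m_i$. If $\chi>\delta/(1+2\delta)$, then $Q(-\delta,m_2,m_3,-\delta)<0$ for some real $m_2,m_3$ with $m_2+m_3=1+2\delta$.*

*For arguments with $a_2=0$, (i) and (ii) hold with $-\kappa_3$ in place of $\chi$.*

*Proof.* By expansion in an orthonormal basis, it suffices to treat real arguments. Put $w=a_2+a_3$. Then
$$a_1^2+a_4^2+\delta(a_1+a_4+w)^2\ge\frac{\delta}{1+2\delta}w^2,$$
with equality exactly when $a_1=a_4=-\delta w/(1+2\delta)$. Under the constraint $a_4=0$, the minimum is $\delta w^2/(1+\delta)$, and it is again attained at one point.

If $\kappa_2+\kappa_3>0$, the minimum of $\kappa_2a_2^2+\kappa_3a_3^2$ for fixed $w$ is $-\chi w^2$, attained at one point. If $\kappa_2+\kappa_3\le0$ and $(\kappa_2,\kappa_3)\neq(0,0)$, the infimum is $-\infty$ for every $w\neq0$. This proves (ii) and (iii). It also shows that $Q$ is positive definite when $\chi<\delta/(1+2\delta)$, which gives (i) in that case.

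If $\chi=\delta/(1+2\delta)$, then $Q$ is positive semidefinite, and its kernel is spanned by a vector $m=(-\delta,m_2,m_3,-\delta)$ with $\sum m_i=1$. Thus $Q$ is positive definite on the hyperplane $\sum a_i=0$, and (i) follows from $Q(a)=Q(a-dm)$.

Finally, if $a_2=0$, then $\kappa_2a_2^2+\kappa_3a_3^2=\kappa_3w^2$, and the same reasoning applies. □

**Definition 2.4.** Fix a problem and controls $\beta_n,\lambda_n,\delta_n,r_n$. We say that (1.4) *diverges robustly* if there is $x_1\in C$ with the following property: for each choice of $A,f,\gamma$ there is $\varepsilon>0$ such that $\{x_n\}$ does not converge for any $\{\alpha_n\}\subset[0,\varepsilon]$.

Replacing $(A,\gamma)$ by $(\varepsilon A,\varepsilon\gamma)$ then gives divergence for every $\{\alpha_n\}\subset[0,1]$. In our examples $0\in C$ and $\delta_n\equiv\delta$. Hence, if $f=0$ and $A$ is a small multiple of $I$, the iterates also stay in $C$.

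Let $S_n:H\to H$ be the $n$th step of (1.4) with $\alpha_n=0$.

**Lemma 2.5.** *Let the controls have period $P$, and put $S=S_P\cdots S_1$. Suppose that $x^*\in C$, $Sx^*=x^*\ne S_1x^*$, and $S$ is a strict contraction near $x^*$. Then (1.4) diverges robustly, with $x_1=x^*$.*

*Proof.* Choose a closed ball about $x^*$, of radius $\varrho$, on which $S$ has Lipschitz constant $\vartheta<1$ and $\|S_1x-x\|\ge\eta>0$. All mappings in (1.4) are Lipschitz. Hence there is $K$ such that, if $\sup\alpha_n\le\varepsilon\le1$ and $x_{jP+1}$ lies in the ball, then
$$\|x_{jP+2}-S_1x_{jP+1}\|\le K\varepsilon,\qquad\|x_{(j+1)P+1}-Sx_{jP+1}\|\le K\varepsilon.$$
Take $K\varepsilon\le\min\{(1-\vartheta)\varrho,\eta/2\}$. By induction, every $x_{jP+1}$ lies in the ball, and $\|x_{jP+2}-x_{jP+1}\|\ge\eta/2$. □

## 3. Main Results

We first prove convergence in the two ranges, and then show that neither threshold can be raised.

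**Theorem 3.1.** *Consider any problem, and let (D) and (R) hold. Assume either*

(a) *$\chi\le\delta/(1+2\delta)$, or*

(b) *$\chi<\delta/(1+\delta)$ and (V).*

*Then the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ in (1.4) converge strongly to the solution $z$ of (1.3). If $T=I$, one may replace $\chi$ by $1-2\alpha/\lambda$.*

*Proof.* The proof has six steps. The letters $K$ and $\eta$ denote positive constants independent of $n$, which may change from line to line.

*Step 1. Basic inequalities.* The mapping $\mathcal F=A-\gamma f$ is Lipschitz and strongly monotone with constant $\mu=\bar\gamma-\gamma\ell$. With $t_n=1-\delta_n$ and $d_n=v_n-x_n$, the scheme reads
$$x_{n+1}=x_n+t_nd_n+\alpha_nh_n,\qquad h_n=-\mathcal Fx_n-Ad_n.\tag{3.1}$$
This form is preserved by translations, so we assume $z=0$. Put $p=-\mathcal F0$ and $L(w)=\langle B0,w\rangle$. Then $\langle p,\cdot\rangle\le0$ on $\Omega$ and $L\ge0$ on $C$.

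For a given $n$ and any $x\in H$, define
$$\begin{gathered}u=T_{r_n}x,\quad y=\beta_nu+(1-\beta_n)Tu,\quad q=y-\lambda_n(By-B0),\quad v=P_C(q-\lambda_nB0),\\ a_1=u-x,\quad a_2=y-u,\quad a_3=q-y,\quad a_4=v-q,\quad c_n(x)=x-q.\end{gathered}$$
These are Lipschitz functions of $x$, uniformly in $n$, and they vanish at $0$. If $T=I$, then $a_2=0$, so the last assertion of the theorem will follow from the last assertion of Lemma 2.3.

Let $\Delta$ denote the difference of the values at two points. Firm nonexpansiveness, (1.2) and (R) give
$$\begin{gathered}\|\Delta u\|^2\le\|\Delta x\|^2-\|\Delta a_1\|^2,\qquad\|\Delta y\|^2\le\|\Delta u\|^2-\kappa_2\|\Delta a_2\|^2,\\ \|\Delta q\|^2\le\|\Delta y\|^2-\kappa_3\|\Delta a_3\|^2.\end{gathered}\tag{3.2}$$
Here we used that $\kappa_2$ increases with $\beta$ and $\kappa_3$ decreases with $\lambda$. The characterization of the projection gives
$$\langle a_4,v-w\rangle\le\lambda_n(L(w)-L(v)),\quad\forall w\in C.\tag{3.3}$$

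From now on, the $a_i$ are evaluated at $x_n$ unless preceded by $\Delta$. Put $D_n=\sum_{i=1}^4\|a_i\|^2$, so that $d_n=\sum a_i$ and $D_n\le K\|x_n\|^2$. In each case we shall construct $E_n,G_n\ge0$ such that, for all large $n$,
$$\tfrac14\|x_n\|^2\le E_n\le\tfrac12\|x_n\|^2+KG_n,\qquad D_n\le K\|x_n\|\sqrt{G_n},\tag{3.4}$$
$$E_{n+1}\le E_n-G_n+R_n,\tag{3.5}$$
where $R_n$ stands for an expression of the form
$$R_n=\alpha_n\langle h_n,x_n\rangle+K\alpha_n\|h_n\|\sqrt{D_n}+K\alpha_n^2\|h_n\|^2.$$

*Step 2. The construction in case (a).* Take $E_n=\frac12\|x_n\|^2$ and $G_n=E_n-\frac12\|x_n+t_nd_n\|^2$. Then (3.5) follows from (3.1). We have
$$\begin{gathered}\|x_n+t_nd_n\|^2=\delta_n\|x_n\|^2+t_n\|v_n\|^2-t_n\delta_n\|d_n\|^2,\\ \|v_n\|^2=\|q\|^2-\|a_4\|^2+2\langle a_4,v_n\rangle.\end{gathered}$$
Applying (3.2) to $x_n$ and $0$ yields
$$G_n\ge\tfrac12t_nQ(a_1,\dots,a_4)-t_n\langle a_4,v_n\rangle.$$
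By (3.3), $\langle a_4,v_n\rangle\le0$. Lemma 2.3(i) therefore gives $G_n\ge0$ and
$$\|a_i-m_id_n\|\le K\sqrt{G_n},\qquad-\langle a_4,v_n\rangle\le KG_n.$$
Firm nonexpansiveness gives $\langle a_1,u_n\rangle\le0$. Since $m_1=m_4=-\delta$ and $v_n-u_n=d_n-a_1$, we obtain
$$\begin{aligned}KG_n&\ge\langle a_1,u_n\rangle-\langle a_4,v_n\rangle\ge\delta\langle d_n,v_n-u_n\rangle-K\|x_n\|\sqrt{G_n}\\&\ge\delta(1+\delta)\|d_n\|^2-K\|x_n\|\sqrt{G_n}.\end{aligned}$$
Together with $G_n\le\frac12\|x_n\|^2$ and $D_n\le K\|d_n\|^2+KG_n$, this proves (3.4).

*Step 3. The construction in case (b).* Add the three inequalities (3.2), and use $\Delta c_n=-\sum_{i\le3}\Delta a_i$ and $\delta_n\ge\delta$. Lemma 2.3(ii) gives
$$2\langle\Delta c_n,\Delta x\rangle-t_n\|\Delta c_n\|^2\ge Q(\Delta a_1,\Delta a_2,\Delta a_3,0)\ge\eta\sum_{i=1}^3\|\Delta a_i\|^2.\tag{3.6}$$

The iterates need not lie in $C$. We therefore introduce $\bar x_1=x_1$ and $\bar x_{n+1}=\delta_n\bar x_n+t_nv_n\in C$. The error $e_n=x_n-\bar x_n$ satisfies $e_{n+1}=\delta_ne_n+\alpha_nh_n$, so
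$$\|e_{n+1}\|^2\le\delta_n\|e_n\|^2+\alpha_n^2\|h_n\|^2/t_n.\tag{3.7}$$

Let $\psi_n$ be the function of Lemma 2.2(iii) with $b=\lambda_nB0$. Define
$$\begin{aligned}W_n(x)&=\langle c_n(x),x\rangle+\psi_n(x-c_n(x))\\&=\tfrac12\|x\|^2+\max_{w\in C}\Big\{\langle c_n(x),x-w\rangle-\tfrac12\|x-w\|^2-\lambda_nL(w)\Big\}.\end{aligned}\tag{3.8}$$
For a constant $M\ge2$ and $n\ge2$, put
$$\begin{aligned}E_n&=W_{n-1}(x_n)+\lambda_{n-1}L(\bar x_n)+M\|e_n\|^2,\\E_n'&=W_n(x_n)+\lambda_nL(\bar x_n)+M\|e_n\|^2,\\G_n'&=D_n+L(v_n)+L(\bar x_n)+\|e_n\|^2.\end{aligned}$$
Choosing $w=\bar x_n$ in (3.8) gives
$$E_n\ge\tfrac12\|x_n\|^2-K\|x_n\|\|e_n\|+(M-\tfrac12)\|e_n\|^2.$$
We fix $M$ so large that $E_n\ge\frac14\|x_n\|^2$.

We first estimate the effect of changing the controls. Let
$$\omega_n=|\beta_n-\beta_{n-1}|+|\lambda_n-\lambda_{n-1}|+|r_n-r_{n-1}|,$$
and let $u',y',q'$ be computed from $x_n$ with the controls of index $n-1$. By (2.1) and (R),
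$$\begin{gathered}\|u_n-u'\|\le K\omega_n\|a_1\|,\qquad\|y_n-y'\|\le K\|u_n-u'\|+K\omega_n\|a_2\|,\\\|q-q'\|\le K\|y_n-y'\|+K\omega_n\|a_3\|.\end{gathered}$$
Hence $\|c_n(x_n)-c_{n-1}(x_n)\|\le K\omega_n\sqrt{D_n}$. The maximum in $W_n(x_n)$ is attained at $v_n$, and $v_n$ is a competitor in $W_{n-1}(x_n)$. Therefore
$$E_n'\le E_n+K\omega_nG_n'.\tag{3.9}$$
Also, the maximum in $W_{n-1}(x_n)$ is at most $\frac12\|c_{n-1}(x_n)\|^2\le KD_n$. Thus $E_n\le\frac12\|x_n\|^2+KG_n'$.

We next estimate one step with the controls frozen. Write $t=t_n$, $c=c_n(x_n)$, $s=x_{n+1}-x_n$ and $\Delta c=c_n(x_{n+1})-c$. Lemma 2.2(iii) gives
$$\begin{aligned}W_n(x_{n+1})-W_n(x_n)&\le\langle c,s\rangle+\langle\Delta c,x_n+s\rangle+\langle v_n,s-\Delta c\rangle+\tfrac12\|s-\Delta c\|^2\\&=\langle c+v_n,s\rangle+\tfrac12\|s\|^2+\Big(\tfrac12\|\Delta c\|^2-\langle\Delta c,d_n\rangle\Big).\end{aligned}$$
By (3.6), $\frac12\|\Delta c\|^2\le\langle\Delta c,s\rangle/t$. So the last bracket is at most $\alpha_n\langle\Delta c,h_n\rangle/t$. Since $\|\Delta c\|\le K\|s\|$ and $c+v_n=x_n+a_4$, we obtain
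$$W_n(x_{n+1})-W_n(x_n)\le t\langle c+v_n,d_n\rangle+\tfrac12t^2\|d_n\|^2+R_n.\tag{3.10}$$

Now use $d_n=a_4-c$, and apply (3.3) with $w=0$ and with $w=\bar x_n$:
$$\begin{aligned}\langle c+v_n,d_n\rangle&=-\langle c,x_n\rangle+\langle a_4,v_n\rangle\le-\langle c,x_n\rangle-\lambda_nL(v_n),\\ \|d_n\|^2&=\|c\|^2-\|a_4\|^2+2\langle a_4,v_n-\bar x_n-e_n\rangle\\&\le\|c\|^2-\tfrac12\|a_4\|^2+2\|e_n\|^2+2\lambda_n(L(\bar x_n)-L(v_n)).\end{aligned}$$
Insert these in (3.10). Using (3.7) and $L(\bar x_{n+1})-L(\bar x_n)=t(L(v_n)-L(\bar x_n))$, we find
$$\begin{aligned}E_{n+1}-E_n'\le{}&-\tfrac12t\big(2\langle c,x_n\rangle-t\|c\|^2\big)-\tfrac14t^2\|a_4\|^2-t^2\lambda_nL(v_n)\\&-t\delta_n\lambda_nL(\bar x_n)-t(M-t)\|e_n\|^2+R_n.\end{aligned}$$
By (3.6) for the points $x_n$ and $0$, the right side is at most $-2\eta G_n'+R_n$ for some $\eta>0$. Put $G_n=\eta G_n'$. Since $\omega_n\to0$, (3.9) yields (3.5) for large $n$. Finally, $D_n\le KG_n$ and $D_n\le K\|x_n\|^2$, which completes the proof of (3.4).

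*Step 4. Boundedness.* By (3.1), $\|h_n\|\le K(1+\|x_n\|)$ and
$$\langle h_n,x_n\rangle\le-\mu\|x_n\|^2+\langle p,x_n\rangle+K\|x_n\|\sqrt{D_n}.$$
By (3.4) and Young's inequality,
$$K\alpha_n(1+\|x_n\|)\sqrt{D_n}\le K\alpha_n(1+\|x_n\|)^{3/2}G_n^{1/4}\le\tfrac14G_n+K\alpha_n^{4/3}(1+\|x_n\|)^2.$$
Since $\alpha_n\to0$, (3.4) and (3.5) give, for large $n$,
$$\begin{aligned}E_{n+1}&\le E_n-\tfrac34G_n-\tfrac12\mu\alpha_n\|x_n\|^2+\alpha_n\langle p,x_n\rangle+K\alpha_n^{4/3}\\&\le(1-\mu\alpha_n)E_n-\tfrac12G_n+\alpha_n\langle p,x_n\rangle+K\alpha_n^{4/3}.\end{aligned}\tag{3.11}$$
We have $\langle p,x_n\rangle\le2\|p\|\sqrt{E_n}\le\frac12\mu E_n+K$. Lemma 2.2(iv) now shows that $\{E_n\}$, and hence $\{x_n\}$, is bounded.

*Step 5. If $G_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in\Omega$.* Along this subsequence $D_n\to0$, so $u_n,y_n,v_n\rightharpoonup w\in C$.

With $r=\inf r_n$, (2.1) gives $\|x_n-T_rx_n\|\le2\|a_1\|\to0$. Also $u_n-Tu_n\to0$. Lemma 2.2(i), applied to the nonexpansive mappings $T_r$ and $kI+(1-k)T$, gives $w\in\mathrm{MEP}(\Theta,\varphi)\cap F(T)$.

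For $y\in C$ we have $\lambda_n\langle By_n,y-v_n\rangle\ge\langle y_n-v_n,y-v_n\rangle\to0$. Since $y_n-v_n\to0$, monotonicity gives
$$\langle By,y-w\rangle\ge\liminf\langle By_n,y-y_n\rangle\ge0.$$
Thus $w\in\mathrm{VI}(B,C)$ by Lemma 2.2(ii).

*Step 6. Conclusion.* Let $\varepsilon>0$. By Step 5, there is $\eta>0$ such that, for all large $n$, $G_n\le\eta$ implies $\langle p,x_n\rangle\le\varepsilon$. If instead $G_n>\eta$ and $n$ is large, then $\alpha_n\langle p,x_n\rangle\le\frac12G_n$. In either case, (3.11) eventually gives
$$E_{n+1}\le(1-\mu\alpha_n)E_n+2\varepsilon\alpha_n.$$
Hence $\limsup E_n\le2\varepsilon/\mu$. It follows that $x_n\to0$, and then $u_n,y_n\to0$. □

**Theorem 3.2.** *Let $(\beta,\lambda)\neq(k,2\alpha)$.*

(i) *If $\chi>\delta/(1+\delta)$, there is a problem in $\mathbb R^2$ for which (1.4) diverges robustly with $(\beta_n,\lambda_n,\delta_n,r_n)\equiv(\beta,\lambda,\delta,1)$.*

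(ii) *If $\chi>\delta/(1+2\delta)$, there are a problem in $\mathbb R^3$ and periodic controls satisfying (R) for which (1.4) diverges robustly. Here $\delta_n\equiv\delta$, $r_n\le1$, and $(\beta_n,\lambda_n,r_n)$ takes only two values.*

*Proof.* Put $t=1-\delta$ and $\kappa_1=1$, and identify $\mathbb R^2$ with $\mathbb C$.

*Step 1. Planar mappings.* For real $m_1,m_2,m_3$ and small $s>0$, set
$$\zeta_j=\frac{-ism_j}{1-ism_j(1+\kappa_j)/2},\qquad\text{so that}\qquad\operatorname{Re}\zeta_j=\frac{1+\kappa_j}2|\zeta_j|^2.$$
Define a bifunction and two multiplication operators by
$$\Theta_0(\xi,\xi')=\langle-ism_1\xi,\xi'-\xi\rangle,\qquad T_0=1-\frac{\zeta_2}{1-\beta},\qquad B_0=\frac{\zeta_3}\lambda.$$
Then $T_0$ and $B_0$ satisfy (1.2) with equality. With $\varphi=0$, the bifunction $\Theta_0$ satisfies (A1)–(A4), and (B1) holds with $y_x=0$. Its resolvent on $\mathbb C$ is multiplication by $(1-irsm_1)^{-1}$, which equals $1-\zeta_1$ when $r=1$.

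With the controls $(\beta,\lambda,1)$, the three operations preceding the projection thus multiply by $g=\prod_{j=1}^3(1-\zeta_j)$. Since $|1-\zeta_j|^2=1-\kappa_j|\zeta_j|^2$, we have
$$g=1+is\sum_{j=1}^3m_j+O(s^2),\qquad|g|^2=1-s^2\sum_{j=1}^3\kappa_jm_j^2+O(s^4).\tag{3.12}$$

*Step 2. Proof of (i).* Take $C=\mathbb C$, and choose the $m_j$ by Lemma 2.3(iii). Then $0\in\Omega$, and for small $s$,
$$|\delta+tg|^2=\delta+t|g|^2-t\delta|1-g|^2=1-ts^2Q(m_1,m_2,m_3,0)+O(s^3)>1.$$
For any $A,f,\gamma$ we have $|x_{n+1}|\ge|\delta+tg||x_n|-K\alpha_n(1+|x_n|)$. Hence $|x_n|\to\infty$ if $x_1=1$ and $\sup\alpha_n$ is small.

*Step 3. A planar cycle for (ii).* Take $m_1=-\delta$ and $m_2+m_3=1+2\delta$ with $Q(-\delta,m_2,m_3,-\delta)<0$. By continuity, we may assume that $m_2\ne0$. Replace $\kappa_2$, both in this value of $Q$ and in Step 1, by a slightly larger number, so that the resulting value $Q_*$ is still negative. We then have the strict inequality
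$$|T_0|^2<1+k|1-T_0|^2.\tag{3.13}$$

Put
$$Z=\{\xi:\operatorname{Re}\xi\le1,\ \operatorname{Im}\xi\le0\},\qquad\xi_*=\frac{t}{e^{ist}-\delta}.$$
Then $|\xi_*|^2=1-\delta s^2+O(s^4)$ and $\arg\xi_*=-s+O(s^2)$. By (3.12),
$$\arg(g\xi_*)=\delta s+O(s^2),\qquad(\operatorname{Re}g\xi_*)^2=1-s^2Q_*+O(s^3).$$
Fix $s$ so small that
$$\operatorname{Re}g\xi_*>1,\qquad\operatorname{Im}g\xi_*>0,\tag{3.14}$$
and that $(1-\zeta_1)\xi_*$ and the arc $\{e^{i\vartheta}\xi_*:0\le\vartheta\le st\}$ lie in the interior of $Z$. The latter is possible because these points have modulus less than $1$ and small negative argument.

Consider the planar iteration with $\alpha_n=0$, the unconstrained resolvent, and the projection $P_Z$. One period consists of one *long step* with $(\beta_n,\lambda_n,r_n)=(\beta,\lambda,1)$, followed by $N$ *short steps* with
$$(\beta_n,\lambda_n,r_n)=\big(1-N^{-2},\,N^{-2},\,(\delta N)^{-1}\big).$$
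By (3.14), the long step is $\xi\mapsto\delta\xi+t$ near $\xi_*$. While $P_Z$ is inactive, a short step multiplies by $\mu_N=1-ist/N+O(N^{-2})$. Therefore
$$\xi_N:=\frac{t\mu_N^N}{1-\delta\mu_N^N}=\xi_*+O(1/N).$$
The points $\mu_N^j(\delta\xi_N+t)=\mu_N^{j-N}\xi_N$, for $0\le j\le N$, lie within $O(1/N)$ of the arc. So do the intermediate points of the short steps. Hence, for large $N$, the projection is indeed inactive in all short steps, $\xi_N$ starts an exact cycle, and all resolvent values along this cycle lie in $Z$.

Fix such an $N$, large enough that the short steps also satisfy $\beta_n\ge\max\{k,\beta\}$, $\lambda_n\le\min\{2\alpha,\lambda\}$ and $r_n\le1$.

*Step 4. Realizing the cycle by a problem.* The mapping $T_0$ need not preserve $Z$, so we add one dimension. In $H=\mathbb C\times\mathbb R$, let $\varphi=0$ and
$$\begin{gathered}C=\{(\xi,h):h\ge\sigma\operatorname{dist}(\xi,Z)\},\qquad\Theta((\xi,h),(\xi',h'))=\Theta_0(\xi,\xi'),\\T(\xi,h)=(T_0\xi,\sigma\operatorname{dist}(T_0\xi,Z)),\qquad B(\xi,h)=(B_0\xi,\Lambda),\end{gathered}$$
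where $\sigma,\Lambda>0$. By (3.13), we can fix $\sigma$ with $(1+\sigma^2)|T_0|^2\le1+k|1-T_0|^2$. Then $T$ is a $k$-strictly pseudocontractive self-mapping of $C$. Also, $B$ is $\alpha$-inverse-strongly monotone, (A1)–(A4) and (B1) hold, and $0\in\Omega$.

If $\operatorname{dist}(\xi,Z)\le\sigma b$, then
$$P_C(\xi,-b)=(P_Z\xi,0).\tag{3.15}$$
Indeed, for $(\xi',h')\in C$,
$$\langle\xi-P_Z\xi,\xi'-P_Z\xi\rangle-bh'\le(\operatorname{dist}(\xi,Z)-\sigma b)\operatorname{dist}(\xi',Z)\le0.$$

Place the planar cycle at height $0$. Its resolvent values lie in $Z\times\{0\}\subset C$, so they are also the values of $T_{r_n}$. The resulting points $y_n$ do not depend on $\Lambda$. Choose $\Lambda$ so large that the hypothesis of (3.15) holds strictly at all $N+1$ points $y_n-\lambda_nBy_n$. Then $x^*=(\xi_N,0)$ starts a cycle of the mappings $S_n$.

By (3.14) and (3.15), $S_1x=\delta x+t(1,0)$ for all $x\in H$ near $x^*$. In particular, $S_1x^*\ne x^*$. The short steps are nonexpansive, so the period map is a strict contraction near $x^*$. Lemma 2.5 completes the proof. □

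Combining the two theorems gives the following criterion.

**Corollary 3.3.** *Scheme (1.4) converges strongly to $z$ for all problems, all $A,f,\gamma,x_1$ as in Section 1, and all controls satisfying (D) and (R) if and only if $\chi\le\delta/(1+2\delta)$. If (V) is also imposed, then $\chi<\delta/(1+\delta)$ is sufficient and $\chi\le\delta/(1+\delta)$ is necessary.*

*Proof.* Only the pair $(\beta,\lambda)=(k,2\alpha)$, for which $\chi=+\infty$, remains. Take $H=C=\mathbb R$, $\Theta=0$, $\varphi=0$, $Tx=-\frac{1+k}{1-k}x$ and $Bx=x/\alpha$. With $\beta_n\equiv k$ and $\lambda_n\equiv2\alpha$ we get $v_n=x_n$. For $A=I$, $\gamma=1$, $f\equiv1$ and $x_1=1$, it follows that $x_n\equiv1$, whereas $\Omega=\{0\}$. □

**Remark 3.4.** For $k=0$ and $\beta=\delta=1/2$ we have $\chi=\lambda/(2\alpha)-1$. The bound $\lambda<2\alpha$ of [1] becomes $\lambda\le5\alpha/2$ without (V), and $\lambda<8\alpha/3$ with (V). Neither constant can be increased.

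## 4. Applications

We turn to the problem of minimizing $\varphi$ over a bounded closed convex set $C$ while also solving the variational inequality. Thus $\Omega=\operatorname{Argmin}_C\varphi\cap\mathrm{VI}(B,C)$, which is assumed nonempty. With constant $\lambda$ and $\delta$, algorithm (4.2) of [1] is
$$\begin{gathered}u_n=\operatorname*{argmin}_{y\in C}\Big\{\varphi(y)+\frac1{2r_n}\|y-x_n\|^2\Big\},\\x_{n+1}=\alpha_nx_1+\delta x_n+(1-\delta-\alpha_n)P_C(u_n-\lambda Bu_n).\end{gathered}\tag{4.1}$$

The cycle in Theorem 3.2 returns to its starting point while $T$ and $B$ are almost switched off. That is impossible here, because $\lambda$ is fixed. Nevertheless, the proximal parameters alone force the lower threshold.

**Theorem 4.1.** *Let $0<\delta<1$, and put $\lambda_*=2\alpha(1+2\delta)/(1+\delta)$.*

(i) *If $0<\lambda\le\lambda_*$, then (4.1) converges strongly to $P_\Omega x_1$ whenever (D) holds and $\inf r_n>0$.*

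(ii) *If $\lambda_*<\lambda<2\alpha(1+\delta)$, the same is true provided that also $|r_{n+1}-r_n|\to0$.*

(iii) *For every $\lambda>\lambda_*$ there are a polytope $C$ in a Euclidean space, a piecewise affine convex $\varphi$, a linear $\alpha$-inverse-strongly monotone $B$ with $0\in\Omega$, a periodic sequence $\{r_n\}\subset(0,1]$, a point $x_1\in C$ and $\varepsilon>0$ such that (4.1) does not converge for any $\{\alpha_n\}\subset[0,\varepsilon]$.*

*Proof.* Parts (i) and (ii) follow from the last assertion of Theorem 3.1, with $\Theta=0$, $T=A=I$, $\gamma=1$ and $f\equiv x_1$. For (iii), we construct an infinite stationary orbit, close a long piece of it into a cycle, and then define the data.

*Step 1. Constants.* Put $t=1-\delta$ and $\theta=\lambda/(2\alpha)$, so that $\theta-1>\delta/(1+\delta)$. Choose an integer $J\ge1$ with $\delta^J\le1/2$. For $\rho\in(\delta,1)$, let $\sigma=(\rho-\delta)/(1-\delta\rho)\in(0,1)$. Since $\sigma\to1$ as $\rho\to1$, we can fix $\rho$ and then $a$ such that
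$$0\le c:=1-\delta^J-\frac\delta{1+\delta}\le\frac\sigma{1+\delta},\tag{4.2}$$
$$\frac1{1+(\theta-1)(1-\sigma)}<a<1-\frac{\delta(1-\sigma)}{1+\delta}=\frac{1+\delta\sigma}{1+\delta}.\tag{4.3}$$

*Step 2. A stationary orbit.* Let $\{e_n\}$ be the standard basis of $\ell^2(\mathbb Z)$. For $n\in\mathbb Z$, define
$$v_n=\sqrt{1-\rho^2}\sum_{j\ge0}\rho^je_{n-j},\qquad\hat x_n=t\sum_{j\ge1}\delta^{j-1}v_{n-j},\qquad w_n=(1+\delta)\hat x_n-\delta v_n.$$
Then $tv_n=\hat x_{n+1}-\delta\hat x_n$ and $tw_n=\hat x_n-\delta\hat x_{n+1}$. Since $\langle\hat x_n,\hat x_m\rangle$ depends only on $|n-m|$, it follows that
$$\langle w_n,w_m\rangle=\langle v_n,v_m\rangle=\rho^{|n-m|}.\tag{4.4}$$

Write $\Gamma(j)=\langle w_{n+j},v_n\rangle$. Direct summation for $j\le0$, and the identity $w_{j+1}=\delta w_j+v_j-\delta v_{j+1}$ for $j\ge0$, give
$$\Gamma(j)=\begin{cases}\sigma\rho^{|j|},&j\le0,\\\sigma^{-1}\rho^j-(\sigma^{-1}-\sigma)\delta^j,&j\ge0.\end{cases}\tag{4.5}$$
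In particular, $\sigma\rho^{|j|}\le\Gamma(j)\le\sigma^{-1}\rho^{|j|}$ for all $j$. Hence $w_n-\sigma v_n$ has nonnegative inner product with every $v_m$ and every $w_m$. It is also orthogonal to $v_n$.

Set $u_n=aw_n$ and $q_n=u_n-\theta(u_n-av_n)$. Then
$$q_n-v_n=pv_n-a(\theta-1)(w_n-\sigma v_n),$$
where $p=a(1+(\theta-1)(1-\sigma))-1>0$ by (4.3). The inner product of $q_n-v_n$ with $v_n$ equals $p$. Its inner product with $v_m$ is at most $p\rho^{|n-m|}$, and with $u_m$ at most $pa<p$. Therefore
$$\langle q_n-v_n,y-v_n\rangle<0\quad\text{for }y\in\{0\}\cup\{u_m:m\in\mathbb Z\}\cup\{v_m:m\ne n\}.\tag{4.6}$$

Since $\hat x_n=(w_n+\delta v_n)/(1+\delta)$, we also have, for $m\le n$,
$$\langle\hat x_n,w_m\rangle=\frac{1+\delta\sigma}{1+\delta}\rho^{n-m},\qquad\langle\hat x_n-u_n,u_m\rangle=p'\rho^{n-m},\tag{4.7}$$
where $p'=a\big(\frac{1+\delta\sigma}{1+\delta}-a\big)>0$ by (4.3).

*Step 3. Closing the orbit.* Put $\eta=tp'/2$, and choose an integer $N$ with $\delta^J\eta(N-1/t)>2$. Label the steps of one period by $n=-J,\dots,N-1$, and write $n^+=\max\{n,0\}$. Let $\tilde x_n$ be the unique solution of
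$$\tilde x_{n+1}=\delta\tilde x_n+tv_{n^+},\qquad\tilde x_N=\tilde x_{-J}.$$
Each $\tilde x_n$ is a convex combination of $v_0,\dots,v_{N-1}$, so $\|\tilde x_n\|\le1$. For $0\le n\le N$ we have $\tilde x_n=\hat x_n+\delta^nd$, where $d=\tilde x_0-\hat x_0$ and $\|d\|\le2$. The relation $\tilde x_0=(1-\delta^J)v_0+\delta^J\tilde x_N$ gives
$$(1-\delta^{N+J})d=cv_0-\frac{w_0}{1+\delta}+\delta^J\hat x_N.$$
By (4.4), (4.5) and (4.7), for $0\le j\le N$,
$$(1-\delta^{N+J})\langle d,w_j\rangle=-\Big(\frac1{1+\delta}-\frac c\sigma\Big)\rho^j-c(\sigma^{-1}-\sigma)\delta^j+\delta^J\frac{1+\delta\sigma}{1+\delta}\rho^{N-j}.$$
By (4.2), each term on the right is nondecreasing in $j$. Consequently,
$$\langle\tilde x_n-u_n,u_m-u_n\rangle\le-p'(1-\rho^{n-m})<0,\qquad0\le m<n<N.\tag{4.8}$$

*Step 4. One more coordinate.* For $0$ to minimize $\varphi$, we need the sign in (4.8) also with $0$ in place of $u_m$, at every step. We obtain it by lifting the cycle. Let $\xi_n\ge0$ be the solution of
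$$\xi_{n+1}=\delta\xi_n+t\eta n^+,\qquad\xi_N=\xi_{-J}.$$
For $0\le n\le N$ we have $\xi_n=\eta n-\eta/t+\delta^n(\xi_0+\eta/t)$. Thus $\xi_N\ge\eta(N-1/t)$, and $\xi_n=\delta^{n+J}\xi_N>2$ for $-J\le n\le0$. It follows that
$$\langle\tilde x_n-u_{n^+},u_{n^+}\rangle+\xi_n-\eta n^+>0,\qquad-J\le n<N.\tag{4.9}$$
Indeed, for $n\le0$ the inner product is at least $-2$. For $n\ge0$ it is at least $p'-2\delta^n$, while $\xi_n-\eta n\ge2\delta^n-p'/2$.

Let $E=\operatorname{span}\{v_j,w_j:0\le j<N\}$ and $H=E\times\mathbb R$. For $s>0$, define
$$\begin{gathered}U_j=(u_j,s^{-1}+s\eta j),\qquad V_j=(v_j,s^{-1}+s\eta j),\\X_n=(\tilde x_n,s^{-1}+s\xi_n),\qquad g_n=X_n-U_{n^+}.\end{gathered}$$
Then $X_{n+1}=\delta X_n+tV_{n^+}$ and $X_N=X_{-J}$. As $s\to0$, $\langle g_n,U_m-U_n\rangle$ tends to the left side of (4.8), and $\langle g_n,U_{n^+}\rangle$ tends to the left side of (4.9). Hence we can fix $s,\tau>0$ such that the affine functions
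$$\phi_n(Y)=\langle g_n,Y-U_{n^+}\rangle+\tau,\qquad-J\le n<N,$$
satisfy
$$\phi_n(0)\le0,\qquad\phi_n(U_m)\le0\quad(0\le m<n).\tag{4.10}$$

*Step 5. The data.* By (4.4), there is an orthogonal operator $W$ on $E$ with $Ww_j=v_j$ for $0\le j<N$. Choose $M\ge1$ with $\phi_n(U_j)\le M\tau$ for all $n$ and $j$, and put
$$\begin{gathered}C=\operatorname{conv}\{0,U_j,V_j:0\le j<N\},\qquad B(x,h)=\frac1{2\alpha}(x-Wx,0),\\\varphi=\max\Big\{0,\max_{-J\le n<N}M^{n^+}\phi_n\Big\},\qquad r_n=M^{-n^+}.\end{gathered}$$
The mapping $B$ is linear and $\alpha$-inverse-strongly monotone. By (4.10), $\varphi(0)=0=\min\varphi$. Hence $0\in\Omega$.

At $U_j$, the pieces of $\varphi$ with $n^+>j$ are nonpositive, those with $n^+=j$ equal $M^j\tau$, and those with $n^+<j$ are at most $M^j\tau$. Thus the $n$th piece is active at $U_{n^+}$, and $g_n/r_n\in\partial\varphi(U_{n^+})$. Since $U_{n^+}\in C$, this gives $T_{r_n}X_n=U_{n^+}$.

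Next, $U_j-\lambda BU_j=V_j+(q_j-v_j,0)$. The finitely many relevant inequalities in (4.6) are strict, so $P_C$ equals $V_j$ on a neighbourhood of this point. Consequently, near $X_n$ the step of (4.1) with $\alpha_n=0$ is
$$X\longmapsto\delta X+tV_{n^+}.$$
The points $X_n\in C$ therefore form a cycle whose period map is a local strict contraction. The first step moves $X_{-J}$, because $\xi_{-J+1}=\delta\xi_{-J}\ne\xi_{-J}$. Repeat the $r_n$ periodically, relabel so that $x_1=X_{-J}$, and apply Lemma 2.5. □

**Remark 4.2.** (i) Multiplying $\varphi$ by a large constant and dividing all $r_n$ by the same constant leaves the iterates unchanged. So the condition $|r_{n+1}-r_n|\to0$ in Theorem 4.1(ii) cannot be replaced by $\sup|r_{n+1}-r_n|\le\varepsilon_0$ for any $\varepsilon_0>0$ depending only on $\alpha,\lambda,\delta$.

(ii) The example in Theorem 3.2(i) uses a nonzero bifunction, and we do not claim that $2\alpha(1+\delta)$ is optimal for (4.1). For a general $T$, we have not determined the thresholds when only one of the three conditions in (V) is dropped.
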